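# An Entropy Formula for the Optimal Long-Run Cost of Integer Control of Generic Unstable Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for rounding in Mixed-Integer Optimal Control Problems (MIOCPs) require fine grids, and for unstable systems they deteriorate exponentially with the horizon. We determine the optimal integer cost on a fixed grid as the horizon grows. We consider uniformly hyperbolic switched systems with an unstable direction, purely integer controls, a coercive stage cost, and finite-automaton constraints that leave enough switching freedom to counter the instability. For a generic such system and almost every initial state that can be robustly kept bounded, the optimal cost per step converges. The limit is the least mean cost of a stationary switching process whose entropy is at least the sum of its positive Lyapunov exponents. The lower bound needs no genericity. Whenever this value exceeds the best periodic cost, the controls that attain it have the statistics of a unique Gibbs measure, again for almost every initial state. We also treat time-invariant linear models with one unstable eigenvalue $a>1$ and distinct inputs to the unstable coordinate, as they arise in the Gauss-Newton decomposition. There the formula holds for all $a$ below the entropy threshold outside a set of Hausdorff dimension zero. For scalar quadratic tracking, the value is then strictly larger than the best periodic cost.

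*Key words:* Mixed-integer optimal control; switched nonlinear systems; dwell time constraints; turnpike property; entropy

## 1 Introduction

### 1.1 Background and motivation

Decomposition algorithms for MIOCPs solve a relaxed problem, round its solution, and evaluate the rounded control. The optimal integer cost lies between the relaxed and the rounded cost. For the Combinatorial Integral Approximation (CIA), the two bounds approach each other as the grid is refined (Sager et al., 2011, 2012). Minimum dwell times limit what refinement can achieve (Zeile et al., 2021).

Bürger et al. (2023) round by solving a Gauss-Newton Mixed-Integer Quadratic Program (GN-MIQP), which accounts for the linearized dynamics. Their first test problem is an unstable scalar system with a minimum uptime. On this problem the CIA trajectory diverges, while the GN-MIQP finds the global optimum, as a search over the 30 time steps confirms.

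This raises two questions that a consistency analysis near the relaxed solution does not answer. What is the least cost at which integer controls can hold an unstable system on a given grid? And what do the optimal controls look like on long horizons?

A natural guess is that they settle on the best periodic switching pattern. We show that this guess can fail for almost every initial state, including in the linearization of that test problem, and we give the correct value.

### 1.2 Relevant literature

Ghezzi et al. (2024) develop the GN-MIQP into a sequential algorithm. Faulwasser and Murray (2020) study steady-state turnpikes of MIOCPs. Müller and Grüne (2016) analyze model predictive control under optimal periodic operation, using controllability assumptions. Minimizing a mean cost over all invariant measures is the subject of ergodic optimization (Jenkinson, 2019).

The balance between entropy and unstable growth comes from the data-rate theorem (Tatikonda and Mitter, 2004) and from invariance entropy (Da Silva and Kawan, 2016). Invariance pressure (Colonius et al., 2019) and rate-cost tradeoffs (Kostina and Hassibi, 2019) add costs to this theory. These works measure the information that a control task requires, and their constructions draw inputs from a continuum. Here the finitely many inputs are prescribed, the state is known exactly, and there is no channel.

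Scalar linear systems with integer inputs correspond to expansions in non-integer bases. Baker (2019) studies the attainable digit frequencies, which correspond to costs that depend only on the input.

Our upper bound uses the scheme of Moreira and Yoccoz (2001) and Moreira and Silva (2012), in which a second-moment estimate is followed by a random perturbation that produces a covering. Related covering and positive-measure properties are discussed by Berger et al. (2016) and Biebler (2021). Coverings are only a tool here, and we prove the version we need in full.

### 1.3 Contribution

We consider uniformly hyperbolic, sufficiently actuated switched systems (Assumptions 1 and 2) with a coercive stage cost. There are no continuous controls, and state constraints enter only through penalties. Let

$$c^*=\min\{\text{mean cost of }\mu:\ \text{entropy of }\mu\ \ge\ \text{sum of the positive Lyapunov exponents of }\mu\},$$

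where $\mu$ ranges over the stationary admissible switching processes. We prove the following.

- For almost every initial state, no control sequence achieves a long-run cost below $c^*$ (Theorem 1).
- For a Baire-generic system, the optimal cost per step converges to $c^*$ for almost every initial state that can be robustly kept bounded (Theorem 2). The numbers of stable and unstable directions are arbitrary.
- If $c^*$ exceeds the best periodic cost, then for almost every initial state the controls that attain $c^*$ have the pattern frequencies of one Gibbs measure (Theorem 3).
- For linear models with one positive unstable eigenvalue and distinct inputs to the unstable coordinate, the formula holds outside a zero-dimensional set of eigenvalues. For scalar quadratic tracking, $c^*$ then exceeds the best periodic cost (Theorem 4).

To our knowledge, the optimal long-run cost had not been determined for such a class of nonlinear problems with prescribed inputs. An example shows that the exceptional systems cannot be removed from the statements.

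### 1.4 Outline

Section 2 introduces the problem class, and Section 3 states the main results. Section 4 proves the lower bound and the turnpike property. Section 5 proves attainment. Section 6 treats the Gauss-Newton model, Section 7 gives examples, and Section 8 concludes.

## 2 Integer optimal control of hyperbolic systems

The state is $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^s$ with $d\ge1$, $s\ge0$ and $n_x=d+s$. We use Euclidean norms on the two factors and $|x|=\max(|\xi|,|\eta|)$. Closed balls are written $B(x,\delta)$, and $Q_R=B(0,R)$. The Lebesgue measure of a set $\Omega$ is $|\Omega|$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 Problem formulation

The combinatorial constraints are given by a finite, strongly connected, aperiodic directed graph with an initial vertex $q_0$. Each edge carries a mode $i$ from a finite set, and edges leaving the same vertex carry different modes. Admissible controls are the paths starting at $q_0$. Minimum dwell times are of this form.

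Each mode has a transition map $f_i:\mathbb R^{n_x}\to\mathbb R^{n_x}$, and $f_e$ denotes the map of the mode of edge $e$. We study

$$V_N(x_0)=\min\Big\{\sum_{k=0}^{N-1}\ell(x_k,y_k):\ x_{k+1}=f_{y_k}(x_k),\ (y_0,\dots,y_{N-1})\text{ a path from }q_0\Big\}.\tag{1}$$

Throughout, $\ell(\cdot,e)$ is locally Lipschitz and tends to $\infty$ as $|x|\to\infty$. Its dependence on the edge allows switching costs.

Fix an integer $r\ge2$. The tuple $f=(f_i)$ belongs to the Banach space of $C^r$ maps with finite norm

$$\|f\|_r=\max_i\Big(|f_i(0)|+\sum_{j=1}^r\sup_x\|D^jf_i(x)\|\Big).$$

**Assumption 1.** There is $\kappa\in(0,1)$ such that, for all $i$ and $x$, the blocks $A_{jl}$ of $Df_i(x)$ with respect to $(\xi,\eta)$ satisfy

$$\sigma_{\min}(A_{11})-\|A_{12}\|\ge1/\kappa,\qquad \|A_{12}\|+\|A_{21}\|+\|A_{22}\|\le\kappa.\tag{2}$$

For $s=0$, this says that all modes are expanding. In suitable coordinates, it also covers $x^+=Ax+\beta_i$ for every unstable matrix $A$ without eigenvalues on the unit circle, together with small nonlinear perturbations.

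### 2.2 Bounded orbits

The estimates of this subsection are standard in hyperbolic dynamics. We increase $\kappa$ slightly and fix $\varepsilon_0\in(0,1]$ such that (2) holds for every $C^1$ map $g$ with $\|g-f_i\|_1\le\varepsilon_0$ for some $i$. Let $\Lambda>1$ be a common Lipschitz constant of these maps, and put $R_0=(1+\max_i|f_i(0)|)/(1-\kappa)$.

A *sheet* is the graph of a $C^1$ map $\mathbb R^d\to\mathbb R^s$ whose derivative, called its slope, has norm at most one.

**Lemma 1.** Let $g_0,\dots,g_{n-1}$ be such maps, let $x_{k+1}=g_k(x_k)$, and let $R\ge R_0$.

(a) Each $g_k$ maps every sheet onto a sheet. The induced map of $\xi$ is a diffeomorphism of $\mathbb R^d$ with $\kappa$-Lipschitz inverse.

(b) If $|\eta_0|\le R$ and $|\xi_n|\le R$, then $x_0,\dots,x_n\in Q_R$.

(c) If $|x'_{k+1}-g_k(x'_k)|\le\zeta$ for all $k$, then

$$|x_k-x'_k|\le\frac{\zeta}{1-\kappa}+\max\big(\kappa^k|\eta_0-\eta_0'|,\ \kappa^{n-k}|\xi_n-\xi_n'|\big).\tag{3}$$

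*Proof.* (a) On a sheet with slope $\Gamma$, the induced map has derivative $A_{11}+A_{12}\Gamma$, whose inverse has norm at most $\kappa$. Hadamard's global inverse theorem applies. The new slope is

$$\Gamma^+=(A_{21}+A_{22}\Gamma)(A_{11}+A_{12}\Gamma)^{-1},\qquad\|\Gamma^+\|\le\kappa^2.\tag{4}$$

(b) We always have $|\eta_{k+1}|\le\kappa|x_k|+(1-\kappa)R_0$. Hence the first point outside $Q_R$ satisfies $|\xi_k|>R\ge|\eta_k|$. Whenever $|\xi_k|\ge\max(|\eta_k|,R_0)$, the points $0$ and $x_k$ lie on a common affine sheet, and (a) gives $|\xi_{k+1}|\ge|\xi_k|\ge|\eta_{k+1}|$. Induction yields $|\xi_n|>R$, a contradiction.

(c) Denote the left and right sides of (3) by $\delta_k$ and $m_k$. Then $\kappa m_{k\pm1}+\zeta\le m_k$. Suppose that $\delta_k-m_k$ has a positive maximum $\Delta$ at $k$.

If $\delta_k=|\xi_k-\xi_k'|$, then $k<n$ and the two points lie on a common sheet, so $\delta_k\le\kappa\delta_{k+1}+\zeta$. Otherwise $k>0$ and $\delta_k\le\kappa\delta_{k-1}+\zeta$. In both cases $\delta_k\le m_k+\kappa\Delta$, a contradiction. □

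Every bi-infinite sequence of such maps has exactly one bounded orbit, and this orbit lies in $Q_{R_0}$. Indeed, the orbits with $\eta_{-n}=0$ and $\xi_n=0$ exist by (a), lie in $Q_{R_0}$ by (b), and converge by (c). Uniqueness follows from (c). Likewise, a bounded bi-infinite sequence with one-step defects at most $\zeta$ stays within $\zeta/(1-\kappa)$ of this orbit. We refer to this as *shadowing*.

Let $\Sigma$ be the set of bi-infinite paths, $\sigma$ the shift, and $S_n\phi=\sum_{k=0}^{n-1}\phi\circ\sigma^k$. For $y\in\Sigma$, let $x_k(y)$ be the bounded orbit of $f$ along $y$.

The derivative of (4) is $\delta\Gamma\mapsto(A_{22}-\Gamma^+A_{12})\,\delta\Gamma\,(A_{11}+A_{12}\Gamma)^{-1}$, which has norm at most $\kappa^2$. Thus (4) has a unique solution $\Gamma_k(y)$ of norm at most one along this orbit. With the blocks of $Df_{y_0}(x_0(y))$, define

$$\varphi(y)=\ell(x_0(y),y_0),\qquad\psi(y)=\log|\det(A_{11}+A_{12}\Gamma_0(y))|>0.$$

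**Lemma 2.** The functions $\varphi$ and $\psi$ are Hölder continuous. Replacing $f$ by a nearby system $g$ changes them by at most $C\|g-f\|_1$.

Further, let $R\ge R_0$, $y\in\Sigma$, and $\|g_k-f_{y_k}\|_1\le\varepsilon\le\varepsilon_0$ with $n\varepsilon\le1$. Every orbit $x_{k+1}=g_k(x_k)$ in $Q_R$ satisfies

$$\Big|\sum_{k=0}^{n-1}\ell(x_k,y_k)-S_n\varphi(y)\Big|\le C.\tag{5}$$

For fixed $\eta_0$ with $|\eta_0|\le R$ and every Borel set $\Omega\subset\{|\xi|\le R\}$,

$$C^{-1}|\Omega|\,e^{-S_n\psi(y)}\le|\{\xi_0:\xi_n\in\Omega\}|\le C|\Omega|\,e^{-S_n\psi(y)}.\tag{6}$$

Here $C$ depends only on $f$, $\ell$ and $R$.

*Proof.* For an orbit in $Q_R$, (3) gives $|x_k-x_k(y)|\le C(\varepsilon+\kappa^k+\kappa^{n-k})$. The slopes of a sheet transported along this orbit satisfy

$$\|\Gamma_{k+1}-\Gamma_{k+1}(y)\|\le\kappa^2\|\Gamma_k-\Gamma_k(y)\|+C(|x_k-x_k(y)|+\varepsilon),$$

so they obey a bound of the same form. These two bounds do not use $n\varepsilon\le1$, and they give the continuity statements.

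Summing over $k$ gives (5) and $\big|\log|\det(\partial\xi_n/\partial\xi_0)|-S_n\psi(y)\big|\le C$. Then (6) follows from Lemma 1(a), (b) and a change of variables. □

### 2.3 Results from thermodynamic formalism

Let $\mathcal M$ be the set of shift-invariant probability measures on $\Sigma$. The entropy $h(\mu)$ is affine and upper semicontinuous on $\mathcal M$. The number $\lambda(\mu)=\int\psi\,d\mu$ is the mean sum of the positive Lyapunov exponents.

We use the following facts for Hölder functions $\phi$ and $\phi'$ (Bowen, 1975, Chapter 1; Parry and Pollicott, 1990, Chapter 4). The pressure $P(\phi)=\max_{\mu\in\mathcal M}\big(h(\mu)+\int\phi\,d\mu\big)$ has a unique maximizer $\mu_\phi$, called the Gibbs measure. It is ergodic and satisfies

$$C^{-1}\le\frac{\mu_\phi[y_0,\dots,y_{n-1}]}{e^{S_n\phi(y)-nP(\phi)}}\le C,\qquad \frac{d}{dt}P(\phi+t\phi')\Big|_{t=0}=\int\phi'\,d\mu_\phi.\tag{7}$$

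Square brackets denote cylinder sets.

Let $c_{\rm per}$ be the infimum of the average cost over periodic admissible orbits. Any path can be closed with a bounded number of edges, so

$$S_n\varphi\ge nc_{\rm per}-C,\qquad\text{and hence}\qquad c_{\rm per}=\min_{\mu\in\mathcal M}\int\varphi\,d\mu.\tag{8}$$

## 3 The entropy-constrained optimal cost

### 3.1 Definition and dual form

**Assumption 2.**

(i) $P(-\psi)>0$.

(ii) There are $y,y'\in\Sigma$ with $y_k=y_k'$ for all $k<0$ and $x_0(y)\ne x_0(y')$.

For linear systems, (i) says that the number of admissible controls grows faster than unstable volume. Condition (ii) says that the controls act on the unstable directions at all. The systems satisfying Assumptions 1 and 2 form an open set $\mathcal H$ in the norm $\|\cdot\|_r$.

Under Assumptions 1 and 2(i), define

$$c^*=\min\Big\{\int\varphi\,d\mu:\ \mu\in\mathcal M,\ h(\mu)\ge\lambda(\mu)\Big\}\ \ge\ c_{\rm per}.\tag{9}$$

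The dual function is $\Phi(0)=c_{\rm per}$ and $\Phi(\theta)=-\theta P(-\varphi/\theta-\psi)$ for $\theta>0$. We write $\mu_\theta$ for the Gibbs measure of $-\varphi/\theta-\psi$.

**Lemma 3.** The function $\Phi$ is concave, has a largest maximizer $\theta^*\ge0$, and satisfies $\Phi(\theta^*)=c^*$. If $c^*>c_{\rm per}$, then $\theta^*>0$, the measure $\mu^*=\mu_{\theta^*}$ is the only minimizer in (9), and $h(\mu^*)=\lambda(\mu^*)$. For data $(g,\ell')$ near $(f,\ell)$,

$$|c^*(g,\ell')-c^*(f,\ell)|\le C\big(\|g-f\|_1+\sup\nolimits_{Q_{R_0}}|\ell'-\ell|\big).\tag{10}$$

*Proof.* For all $\theta\ge0$,

$$\Phi(\theta)=\min_{\mu\in\mathcal M}\Big[\int\varphi\,d\mu-\theta\big(h(\mu)-\lambda(\mu)\big)\Big].$$

So $\Phi$ is concave and Lipschitz, and the minimax theorem gives $c^*=\sup\Phi$. Since $\Phi(\theta)\le\max\varphi-\theta P(-\psi)$, the maximizers exist and lie in $[0,(\max\varphi-\min\varphi)/P(-\psi)]$. This bound and Lemma 2 give (10).

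If $\theta^*>0$, a minimizer in (9) also minimizes the bracket at $\theta^*$, with $h=\lambda$. It therefore equals $\mu_{\theta^*}$. □

Thus $c^*$ is the maximum of a concave function of one variable.

### 3.2 Main results

Let $\mathcal K(f)$ be the set of initial states that feedback can keep bounded under all sufficiently small disturbances. Precisely, $x_0\in\mathcal K(f)$ if there are $\delta>0$ and a bounded set $K$ of state-vertex pairs such that:

- $K$ contains $(x_0,q_0)$;
- each $(x,q)\in K$ has an edge $e$ from $q$ to some $q'$ with $B(f_e(x),\delta)\times\{q'\}\subset K$.

After halving $\delta$, a neighborhood of $x_0$ can be added to $K$. So $\mathcal K(f)$ is open.

A ball $\mathcal B$ of positive radius is an *$\varepsilon$-terminal set* if there is a horizon $T$ with the following property. Every $x_0\in\mathcal B$ admits a closed path of length $T$ at $q_0$ with $x_T\in\operatorname{int}\mathcal B$ and cost less than $(c^*+\varepsilon)T$. Repeatedly solving (1) with this terminal constraint and applying the $T$ controls gives a closed-loop average cost of at most $c^*+\varepsilon$.

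**Theorem 1.** Let Assumptions 1 and 2(i) hold. For almost every $x_0\in\mathbb R^{n_x}$ there is a constant $C(x_0)$ such that

$$V_N(x_0)\ge c^*N-2\theta^*\log N-C(x_0)\qquad\text{for all }N\ge1.$$

**Theorem 2.** Fix the graph, $\ell$ and $r\ge2$. Every $f$ in a dense $G_\delta$ subset of $\mathcal H$ has an $\varepsilon$-terminal set for each $\varepsilon>0$, has $\mathcal K(f)\neq\emptyset$, and satisfies

$$\lim_{N\to\infty}\frac{V_N(x_0)}{N}=c^*\qquad\text{for almost every }x_0\in\mathcal K(f).\tag{11}$$

**Theorem 3.** Let Assumptions 1 and 2(i) hold, and let $c^*>c_{\rm per}$. For almost every $x_0$ the following is true. If $y^{(N)}$ are admissible controls of length $N$ with cost at most $c^*N+o(N)$, then the frequency in $y^{(N)}$ of every finite path $v$ converges to $\mu^*[v]>0$.

When Theorems 2 and 3 both apply, optimal controls use every admissible pattern with positive limiting frequency, however expensive that pattern is.

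## 4 Lower bound and turnpike property

A path of length $n$ can hold only a set of initial states of volume about $e^{-S_n\psi}$. If the cheap paths are too few, they miss almost every initial state.

**Lemma 4.** Let $\phi$ be Hölder, $\theta>0$ and $R\ge R_0$. For almost every $x_0\in Q_R$ and all large $n$, every $y\in\Sigma$ for which the orbit $x_0,\dots,x_n$ lies in $Q_R$ satisfies

$$S_n\phi(y)\ge-n\theta P(-\phi/\theta-\psi)-2\theta\log n.$$

*Proof.* Write $P=P(-\phi/\theta-\psi)$. From each cylinder of length $n$ that contains a sequence violating the inequality, pick one such sequence $y$. By (6), Fubini's theorem and (7), the initial states that fail at time $n$ have measure at most

$$C\sum_ye^{-S_n\psi(y)}\le Cn^{-2}\sum_ye^{-S_n\psi(y)-S_n\phi(y)/\theta-nP}\le Cn^{-2}.$$

The Borel–Cantelli lemma completes the proof. □

*Proof of Theorem 1.* Take an integer $R\ge R_0$ with $\ell\ge c^*+1$ outside $Q_R$, and let $x_0\in Q_R$. Given a control of length $N$, extend it to some $y\in\Sigma$, and let $n\le N$ be the last time with $x_n\in Q_R$. By Lemma 1(b) and (5), its cost is at least

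$$S_n\varphi(y)+(c^*+1)(N-n)-C.\tag{12}$$

If $\theta^*>0$, apply Lemma 4 with $\phi=\varphi$ and $\theta=\theta^*$. If $\theta^*=0$, apply (8). Finally, let $R\to\infty$. □

*Proof of Theorem 3.* By (12) and Lemma 4, the given controls satisfy $N-n=o(N)$ and $S_n\varphi\le c^*n+o(n)$.

Apply Lemma 4 with $\theta=\theta^*$ to the countably many functions $\varphi+t\mathbf 1_{[v]}$ with $t\in\mathbb Q$. By (7),

$$\liminf_{N\to\infty}\ t\,\frac{S_n\mathbf 1_{[v]}}{n}\ \ge\ t\,\mu^*[v]+o(t)\qquad(t\to0).$$

Letting $t$ tend to zero from both sides gives the limit. It is positive by (7). □

**Remark.** If $c^*>c_{\rm per}$, the exceptional initial states are dense in $\mathcal K(f)$. To see this, follow a bounding feedback from $x_0$ for $j$ steps, and continue with a path of average cost $c_{\rm per}$. By Lemma 1, some state within $C\kappa^j$ of $x_0$ has a bounded orbit along the whole path.

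Consequently, no long-run lower bound that holds for all states in an open subset of $\mathcal K(f)$ can exceed $c_{\rm per}$. This includes the bounds obtained from dissipation inequalities with locally bounded storage functions.

## 5 Attainment for generic systems

We first select many cheap closed paths. We then perturb $f$ so that their concatenations make a small ball controlled invariant. Finally, we steer almost every state into that ball.

### 5.1 Cheap blocks

**Lemma 5.** Let Assumptions 1 and 2(i) hold, and let $\varepsilon>0$. There are $L$ and a set $\mathcal G$ of $M$ closed paths of length $L$ at $q_0$, called blocks, with a common first edge, such that every $y\in\Sigma$ beginning with a block satisfies

$$S_L\varphi(y)\le(c^*+\varepsilon/2)L,\qquad e^{S_L\psi(y)}\le M/2.\tag{13}$$

For a block $b$, let $Y_b$ be the set of points whose orbit along $b$ lies in $Q_{R_0}$. If Assumption 2(ii) also holds, $\mathcal G$ can be chosen to contain blocks $b,b'$ for which $Y_b$ and $Y_{b'}$ have positive distance $\delta_0$.

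*Proof.* By (7), $\Phi'(\theta)=\lambda(\mu_\theta)-h(\mu_\theta)$, and this is negative for $\theta>\theta^*$. Moreover,

$$\int\varphi\,d\mu_\theta=\Phi(\theta)-\theta\Phi'(\theta)\to c^*\qquad(\theta\downarrow\theta^*).$$

Here we use that $\Phi'$ is bounded and continuous on $(0,\infty)$ and vanishes at $\theta^*$ if $\theta^*>0$. So some ergodic $\mu$ has $h(\mu)>\lambda(\mu)$ and $\int\varphi\,d\mu<c^*+\varepsilon/4$.

Let $\varepsilon'>0$ be small and $n$ large. The Birkhoff and Shannon–McMillan–Breiman theorems give at least $e^{n(h(\mu)-\varepsilon')}$ paths of length $n$ on which the averages of $\varphi$ and $\psi$ are within $\varepsilon'$ of their means. Close these paths at $q_0$ by connecting paths of fixed length, with a fixed first edge. This changes the sums by $O(1)$, so (13) holds.

For the last claim, take $y,y'$ from Assumption 2(ii) and fix $j$ with $4R_0\kappa^j<|x_0(y)-x_0(y')|$. Modify the first $O(j)$ edges of one block in two ways. After a common initial path, let $b$ contain $y_{-j},\dots,y_{j-1}$ and let $b'$ contain $y'_{-j},\dots,y'_{j-1}$. Add $b$ and $b'$ to $\mathcal G$. The sums again change by $O(1)$.

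By (3), orbits in $Q_{R_0}$ along $b$ and $b'$ differ at the time that corresponds to index $0$. They use the same edges before that time, so their initial points differ. Hence the compact sets $Y_b$ and $Y_{b'}$ are disjoint. □

### 5.2 Paths without close returns

In this subsection and the next, $f\in\mathcal H$ and $\mathcal G$ are fixed, and constants do not depend on the large integer $m$. Put

$$k_0=mL,\qquad T_1=(m+m^3)L,\qquad T=(2m+m^2+m^3)L.$$

We use closed paths of length $T$ of the form

$$w=u\,v\,v_0\,b^{m^2},\qquad u\in\mathcal G^m,\quad v\in\mathcal G^{m^3},\quad v_0\in\mathcal G^m.$$

Closed paths are identified with their periodic extensions.

**Lemma 6.** There is $\gamma\ge4$ such that, for $\rho=m^{-\gamma}$ and all large $m$, some $v_0$ has the following property. For at least half of all pairs $(u,v)$,

$$|x_k(w)-x_l(w)|>4\rho\qquad(0\le k<T_1,\ \ 0\le l<T,\ \ l\ne k).\tag{14}$$

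*Proof.* Choose all blocks of $u$, $v$ and $v_0$ independently and uniformly. Put $\zeta=8\rho/(1-\kappa)$, and let $J$ be the largest integer with $3\zeta\Lambda^{(J+1)L}\le\delta_0$. Then $J=O(\log m)$. If $\gamma$ is large enough, $(1-1/M)^J\le m^{-7}$.

Suppose that the block containing time $j$ is followed by $J$ random blocks, and that a point $z$ depends only on the blocks other than these $J$. We claim that

$$\Pr\big(|x_j(w)-z|\le\zeta\big)\le m^{-7}.\tag{15}$$

Condition on the other blocks and reveal the $J$ blocks in order. At the start of each one, the image of $B(z,\zeta)$ has diameter less than $\delta_0$, so it misses $Y_b$ or $Y_{b'}$. Since the orbit of $w$ lies in $Q_{R_0}$, the event excludes one of the $M$ choices each time. This proves (15).

Now suppose that (14) fails for a given pair $(k,l)$. There are two cases.

If their cyclic distance is at most $mL/2$, repeat the shorter orbit segment between them periodically. This gives a sequence with defects at most $4\rho$. By shadowing, the later endpoint of the segment is within $\zeta$ of a periodic point that depends only on the modes of the segment. So (15) applies at that endpoint.

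If their cyclic distance exceeds $mL/2$, then by (3) the edges within distance $mL/4$ of $l$ determine $x_l(w)$ up to an error $\rho$. These edges do not meet the $J$ blocks following $k$. So (15) applies at $k$.

Thus (14) fails with probability at most $T^2m^{-7}\le1/2$. Averaging over $v_0$ completes the proof. □

Fix this $v_0$, and let $\mathcal W$ be the set of paths $w$ that satisfy (14).

### 5.3 Construction of a terminal set

**Proposition 1.** For each $\varepsilon>0$, the systems that have an $\varepsilon$-terminal set form an open and dense subset $\mathcal O_\varepsilon$ of $\mathcal H$.

*Proof.* Openness follows from the compactness of the ball and from (10). To prove density, we perturb $f$ twice. We use the scales

$$\alpha=\rho^{r+1},\qquad\rho_1=(2M)^{-m},\qquad\alpha_1=\rho_1^{r+1},\qquad\rho_2=\tfrac13\alpha_1\Lambda^{-k_0-1}.$$

The numbers $\rho$ and $\alpha$ are polynomially small in $m$, while $\rho_1$, $\alpha_1$ and $\rho_2$ are of size $e^{-\Theta(m)}$. Put $Q=Q_{R_0+1}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$.

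*Step 1: the first perturbation.* Let $Z$ be a maximal $\rho/2$-separated subset of $Q_{R_0}$. Define

$$f_i^t(x)=f_i(x)+\sum_{z\in Z}\chi\big((x-z)/\rho\big)\,(t_{z,i},0),$$

where the $t_{z,i}$ are independent and uniform in the ball of radius $\alpha$ in $\mathbb R^d$. The supports have bounded overlap. Hence $\sup|f_i^t-f_i|\le C\alpha$ and $\|f^t-f\|_r\le C\rho$. Since $T\rho\to0$, Lemma 2 applies over $T$ steps.

In Steps 1–4, an orbit starts at a point $\bar x$, follows $f^t$, and receives an additional displacement $\tau$ in the step from $k_0$ to $k_0+1$. The vector $\tau$ is independent of $t$ and uniform in $B(0,\alpha_1)\subset\mathbb R^{n_x}$. Let $\nu$ be the product of Lebesgue measure in $\bar x$ with the law of $(t,\tau)$.

For $w\in\mathcal W$, let $E_w$ be the event that the orbit along $w$ satisfies $|x_T-\bar x|\le\rho_2$. On $E_w$, shadowing gives $|x_k-x_k(w)|\le C\alpha<\rho/2$. So the orbit lies in $Q$ and satisfies (14) with $3\rho$ in place of $4\rho$.

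For fixed $(t,\tau)$, let $(\hat\xi,\hat\eta)$ be the initial point of the perturbed periodic orbit along $w$. By (3), $E_w$ holds whenever $|\bar\eta-\hat\eta|\le\rho_2/2$ and $|\xi_T-\hat\xi|\le\rho_2/2$. Thus (6) gives

$$\nu(E_w)\ge c\,\rho_2^{\,n_x}e^{-S_T\psi(w)}.\tag{16}$$

*Step 2: decoupling two paths.* Let $w'\in\mathcal W$. Let $w$ be a closed path at $q_0$ of length $n\le T$ that first differs from $w'$ at a time $k<\min(n,T_1)$. Write $x_l$ and $x_l'$ for the two orbits of $\bar x$. Given $j\le T$ and $\zeta>0$, let $F$ be the event that

- the orbit along $w$ lies in $Q$,
- $|x_l-x_k|>3\rho$ for $k<l<n$, and
- $|x_n-x_j'|\le\zeta$.

We claim that

$$\nu(E_{w'}\cap F)\le C\,(\zeta/\alpha)^d\exp\Big(-\sum_{l=k+1}^{n-1}\psi(\sigma^lw)\Big)\,\nu(E_{w'}).\tag{17}$$

Choose $z\in Z$ with $|z-x_k(w')|\le\rho/2$. Let $t_*=t_{z,i}$, where $i$ is the mode of $w_k$. On $E_{w'}$ we have $|x_k'-z|\le\rho$, and $|x_l'-z|>2\rho$ for all other $l<T$. At time $k$, the path $w'$ uses a mode different from $i$. Therefore the event $E_{w'}$, and on it the orbit $x'$, do not depend on $t_*$.

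Fix all other variables so that $E_{w'}$ holds. Then $x_{k+1}=p+(t_*,0)$ for a point $p$ that does not depend on $t_*$. On $F$, the points $x_{k+1},\dots,x_{n-1}$ avoid the support of the bump at $z$. They therefore follow the system in which $t_*$ is replaced by zero.

By (6), the values of $t_*$ compatible with $F$ have measure at most $C\zeta^d$ times the exponential in (17). Dividing by the volume of the ball of radius $\alpha$ and integrating proves (17).

For $w=uvv_0b^{m^2}\in\mathcal W$, say that a *collision* occurs if some $u'\in\mathcal G^m\setminus\{u\}$ has an orbit in $Q$ whose points are pairwise more than $3\rho$ apart and which ends within $4\rho_1$ of the point $x_{k_0}$ of the orbit along $w$. Let $E_w^*$ be the part of $E_w$ without collisions. By (17) and $\psi>0$,

$$\nu(E_w^*)\ge\big(1-CM^m(\rho_1/\alpha)^d\big)\,\nu(E_w)\ge\tfrac12\nu(E_w).\tag{18}$$

*Step 3: the second moment.* Let $\mathcal W_u$ be the set of paths in $\mathcal W$ that begin with $u$. Put

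$$\omega_w=M^{-m^3}\rho_2^{-d}\exp\sum_{l=k_0}^{T-1}\psi(\sigma^lw),\qquad X_u=\sum_{w\in\mathcal W_u}\omega_w\mathbf 1_{E_w^*}.$$

By (13), $\omega_w\le2^{-m^3}e^{O(m^2)}\le1$.

Fix $w'\in\mathcal W_u$. At most $M^{m^3-j+1}$ paths $w\in\mathcal W_u$ first differ from $w'$ in the $j$-th block of $v$. For each of them, apply (17) with target point $x_0'=\bar x$ and $\zeta=\rho_2$. Together with (13), this gives

$$\omega_w\,\nu(E_w\cap E_{w'})\le C\alpha^{-d}M^{-m^3}(M/2)^j\,\nu(E_{w'}).$$

We sum over $w$ and $j$, add the term $w=w'$, and then sum over $w'$ with weights $\omega_{w'}$. Using (18), we obtain

$$\int X_u^2\,d\nu\le C\alpha^{-d}\int X_u\,d\nu.$$

The Cauchy–Schwarz inequality, (13), (16), (18) and $\#\mathcal W\ge M^{m+m^3}/2$ now yield

$$\sum_u\nu(X_u>0)\ge c\,\alpha^d\sum_u\int X_u\,d\nu\ge c\,\alpha^d\rho_2^{\,s}\,2^m.\tag{19}$$

For fixed $t$, consider the image of the sheet $\{\eta=0\}$ under $f^t$ along $b^{m^2}$. On any $E_w$, (3) places $x_T$ within $C\kappa^{m^2L}\le\rho_2$ of this sheet. So the points $\bar x$ that contribute to (19) for this $t$ lie in a set of measure at most $C\rho_2^s$. We can therefore fix $\bar x$ and $t$ such that

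$$\sum_up_u\ge c\,\alpha^d2^m,\qquad\text{where }p_u=\Pr\nolimits_\tau(X_u>0).\tag{20}$$

*Step 4: thinning.* For each $u$ with $p_u>0$, let $z_u$ be the state at time $k_0$ along $u$. It does not depend on $\tau$. Because collisions are excluded, these points are pairwise more than $4\rho_1$ apart.

For each $\tau$ with $X_u>0$, select the lexicographically first $w\in\mathcal W_u$ for which $E_w^*$ holds. Each of the points $x_0,\dots,x_{T-1}$ of its orbit is within $2\rho_1$ of at most one $z_{u'}$. Only $x_{k_0}$ is that close to $z_u$.

Form a set $\mathcal U$ by keeping each such $u$ independently with probability $1/(2T)$. For $u\in\mathcal U$, let $H_u$ be the set of $\tau$ whose selected orbit stays more than $2\rho_1$ away from all $z_{u'}$, $u'\in\mathcal U$, at all times $l<T$ other than $k_0$.

For given $u$ and $\tau$ with $X_u>0$, the probability that $u\in\mathcal U$ and $\tau\in H_u$ is at least $1/(4T)$. By (20), we can fix $\mathcal U$ such that, for large $m$,

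$$\sum_{u\in\mathcal U}\Pr(\tau\in H_u)\ge(3/2)^m.\tag{21}$$

*Step 5: the second perturbation.* Let the $\tau_u$, $u\in\mathcal U$, be independent and uniform in $B(0,2\alpha_1)$. Define

$$g_i(x)=f_i^t(x)+\sum_{u\in\mathcal U}\chi\big(2(x-z_u)/\rho_1\big)\,\tau_u.$$

The new supports are disjoint, so $\|g-f^t\|_r\le C\rho_1$.

Put $\mathcal B=B(\bar x,3\rho_2)$. Take $x\in\mathcal B$ and $u\in\mathcal U$ with $H_u\ne\emptyset$. Along $u$ and the common first edge $e$ of the blocks, the $f^t$-orbits of $x$ and $\bar x$ stay within $\alpha_1$ of each other. Hence the $g$-orbit of $x$ meets no new support before time $k_0$, and at that time the bump at $z_u$ equals one. Its next state is

$$f^t_e(z_u)+\Delta_u(x)+\tau_u,$$

where $\Delta_u(x)$ is deterministic and $|\Delta_u(x)|\le\alpha_1$.

Suppose that $\Delta_u(x)+\tau_u\in H_u$. Continuing along the path selected for this displacement, the $g$-orbit coincides with the selected orbit from time $k_0+1$ on. It therefore ends in $B(\bar x,\rho_2)$.

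These events are independent for different $u$ and have probabilities $2^{-n_x}\Pr(\tau\in H_u)$. By (21), all of them fail with probability at most $\exp(-2^{-n_x}(3/2)^m)$.

The ball $\mathcal B$ has a $\rho_2\Lambda^{-T}$-net with $e^{O(m^3)}$ points. For large $m$, some choice of the $\tau_u$ therefore succeeds at every point of the net. By Lipschitz continuity, every $x\in\mathcal B$ is then mapped into $B(\bar x,2\rho_2)$ along some $w\in\mathcal W$.

By shadowing, this orbit stays within $C\alpha$ of the periodic orbit $x_k(w)$ of $f$. By (13), its cost is at most $(c^*(f)+\varepsilon/2+C\alpha)T$. As $m\to\infty$, we have $\|g-f\|_r\to0$, and $c^*(g)\to c^*(f)$ by (10). Thus $g\in\mathcal O_\varepsilon$ for large $m$. □

### 5.4 Steering almost every initial state

**Lemma 7.** Let Assumption 1 hold. Let $v$ be a finite path and $\Omega\subset\mathbb R^d$ a bounded Borel set of positive measure. For almost every $x_0\in\mathcal K(f)$, some admissible control ends with $v$ and leads to a final state with $\xi\in\Omega$.

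*Proof.* Suppose that the exceptional set has positive measure. By Fubini's theorem and the Lebesgue density theorem, it contains a point $x_0=(\xi_0,\eta_0)$ such that $\xi_0$ is a density point of its section at $\eta_0$. Take $K$ and $\delta$ from the definition of $\mathcal K(f)$, with a neighborhood of $x_0$ added to $K$. Fix $R\ge R_0$ that bounds $K$ and $\Omega$.

A *piece* of size $\rho$ consists of a path from $q_0$ and an open cube $D\subset\mathbb R^d$ of side $\rho$ with the following property. The part over $D$ of the image of $\{\eta=\eta_0\}$, paired with the last vertex of the path, lies in $K$. The *base* of the piece is the preimage of $D$ in $\{\eta=\eta_0\}$.

By (6), relative measures in $D$ and in the base agree up to a factor that does not depend on the piece. Small cubes centered at $\xi_0$ are pieces with the empty path. Let $\rho_*>0$ be a small constant.

*Refining a piece.* Take a piece of size $\rho<\rho_*$, and let $j$ be maximal with $\Lambda^j\sqrt d\,\rho\le\delta$. Apply the $j$ edges that $K$ prescribes for the point over the center of $D$. The whole image stays in $K$.

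The cubes of a grid of side $\rho\kappa^{-j/2}$ that are contained in the $\xi$-image of $D$ give new pieces. By Lemma 1(a), their preimages cover $D$ except for a null set and for points within $\sqrt d\,\rho\kappa^{j/2}$ of $\partial D$. So the lost fraction of the base is at most $C\kappa^{j/2}\le C\rho^{\gamma'}$ for a constant $\gamma'>0$.

If $\rho_*$ is small, each refinement at least doubles the size. We repeat until the size reaches $\rho_*$. The total lost fraction is at most $C\rho_*^{\gamma'}\le1/2$. Thus at least half of every small cube centered at $\xi_0$ is covered by disjoint bases of pieces of size at least $\rho_*$.

*Reaching the target.* Fix $j_*$ with $2R\kappa^{j_*}<\rho_*/2$. Extend the path of such a piece by the $j_*$ edges prescribed for its center, then by a connecting path of bounded length, and then by $v$.

Consider the orbits from $\{\eta=\eta_0\}$ along the extended path that end with $\xi\in\Omega$. They lie in $Q_R$ by Lemma 1(b). By Lemma 1(a), they pass within $2R\kappa^{j_*}$ of the center of $D$, so they start in the base. The extension has bounded length, so by (6) their initial points fill a fixed positive fraction of the base.

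Hence a fixed fraction of every small cube centered at $\xi_0$ is not exceptional. This contradicts the choice of $\xi_0$. □

### 5.5 Proof of Theorem 2

By Proposition 1 and Baire's theorem, $\bigcap_k\mathcal O_{1/k}$ is a dense $G_\delta$ subset of $\mathcal H$. Let $f$ belong to it, and let $\mathcal B$ be an $\varepsilon$-terminal set.

By compactness, the return paths can be chosen so that all return points lie in a compact subset of $\operatorname{int}\mathcal B$. The same paths still return to $\mathcal B$ under sufficiently small disturbances. Hence $\mathcal B\subset\mathcal K(f)$.

Iterating the returns and taking a limit of shifts gives a sequence $y\in\Sigma$ that is at $q_0$ at time $0$ and has $x_0(y)\in\operatorname{int}\mathcal B$. Fix $R>R_0$. Let $v=(y_{-j},\dots,y_{-1})$ with $j$ large, and let $\Omega$ be a small ball around $\xi_0(y)$. By (3), every orbit in $Q_R$ that ends with $v$ and with $\xi\in\Omega$ ends in $\mathcal B$.

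By Lemmas 7 and 1(b), almost every $x_0\in\mathcal K(f)\cap Q_R$ can therefore be steered to $\mathcal B$ and the vertex $q_0$. From there we repeat the return paths, which gives $\limsup_N V_N(x_0)/N\le c^*+\varepsilon$. Let $R\to\infty$ and $\varepsilon\to0$ along sequences, and combine the result with Theorem 1. □

## 6 Implications for the Gauss-Newton model

At a relaxed steady state, the GN-MIQP has time-invariant linear dynamics and a quadratic cost. When this model is close to a system in $\mathcal H$, (10) bounds the difference of the two values $c^*$ by a multiple of the model error, with no dependence on the horizon.

Linear systems form a meager set, however, so Theorem 2 says nothing about them. We treat them separately.

### 6.1 Results on self-similar measures

Consider contractions $\xi\mapsto\varrho(a)\xi+t_j(a)$, $j=1,\dots,M$, of the real line that depend real-analytically on a parameter $a$ in an interval. Assume that distinct infinite index sequences code distinct functions of $a$.

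Call a parameter *exponentially separated* if, for some $c>0$ and infinitely many $n$, the translation parts of the $M^n$ compositions of length $n$ are pairwise at least $c^n$ apart. We use three results.

**(F1)** For all $a$ outside a set of Hausdorff dimension zero, the attractor has positive Lebesgue measure if $M\varrho(a)>1$ (Shmerkin and Solomyak, 2016, Theorem A).

**(F2)** All $a$ outside a set of Hausdorff dimension zero are exponentially separated (Hochman, 2014, Theorem 1.8).

**(F3)** At an exponentially separated parameter, the coding map sends an ergodic measure of entropy $h$ to a measure of Hausdorff dimension $\min(1,h/\log(1/\varrho))$ (Jordan and Rapaport, 2021).

### 6.2 Models with one unstable eigenvalue

Let $h_{\rm top}=P(0)$ be the exponential growth rate of the number of admissible controls.

**Theorem 4.** Consider

$$\xi^+=a\xi+\beta_i,\qquad\eta^+=A_{22}\eta+\beta_i',$$

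with $\xi\in\mathbb R$, $\|A_{22}\|<1$, pairwise distinct numbers $\beta_i$, and $1<a<e^{h_{\rm top}}$.

(a) For all $a$ outside a set of Hausdorff dimension zero, (11) holds for every stage cost $\ell$ as in Section 2.1.

(b) Let $s=0$ and $\ell(x,e)=\frac12(x-x_{\rm ref})^2+\ell_0(e)$. If $a$ is exponentially separated for the maps $\xi\mapsto(\xi-\beta_i)/a$, then $c^*>c_{\rm per}$. This holds for all $a$ outside a set of Hausdorff dimension zero.

*Proof.* Assumptions 1 and 2(i) hold, with $\psi=\log a$.

(a) For any set of $M$ closed paths $w$ of length $L$ at $q_0$, consider the inverse maps

$$\xi\mapsto a^{-L}\xi-\sum_{j=0}^{L-1}a^{-j-1}\beta_{w_j}.$$

Distinct sequences of these paths have distinct mode sequences, so they code distinct power series in $1/a$. There are only countably many such families. We exclude the union of their exceptional sets in (F1).

For any remaining $a$ and any $\varepsilon>0$, the blocks of Lemma 5 satisfy $Ma^{-L}\ge2$. Their attractor $\Omega$ therefore has positive measure. From any state with $\xi\in\Omega$ at the vertex $q_0$, some sequence of blocks keeps the orbit bounded. By (5) and (13), its long-run cost is at most $c^*+\varepsilon$. Lemma 7 and Theorem 1 give (11).

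(b) By (9), it suffices to show that every measure $\mu$ with $\int\varphi\,d\mu=c_{\rm per}$ has zero entropy. By ergodic decomposition, we may assume that $\mu$ is ergodic. Suppose that $h(\mu)>0$. We use an exchange argument from Aubry–Mather theory.

For $k\ge1$ we have $x_{-k}(y)=a^{-k}x_0(y)+u_k(y)$, where $u_k$ depends only on the past $(y_j)_{j<0}$. Moreover,

$$x_0(y)=-\sum_{j\ge0}a^{-j-1}\beta_{y_j},\qquad p(y):=\sum_{k\ge1}a^{-k}u_k(y)=-\frac{a}{a^2-1}\sum_{j\ge1}a^{-j}\beta_{y_{-j}}.$$

A path is determined by its first vertex and its modes, so the mode process also has entropy $h(\mu)$. We apply (F3) to this process and to its time reversal. The laws of $x_0$ and $p$ then have positive dimension. In particular, the law of $p$ has no atoms.

Since $\varphi$ is Hölder, there is a continuous function $U$ with $\tilde\varphi=\varphi+U-U\circ\sigma-c_{\rm per}\ge0$ (Bousch, 2001). The function $\tilde\varphi$ vanishes on the support of $\mu$.

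Take $y,y'$ in this support that are at the same vertex at time $0$. Exchange their futures to obtain $z$ and $z'$. The terms in $U$ telescope and cancel in the limit, so

$$0\le\sum_{k\in\mathbb Z}\big[\tilde\varphi(\sigma^kz)+\tilde\varphi(\sigma^kz')-\tilde\varphi(\sigma^ky)-\tilde\varphi(\sigma^ky')\big]=-\big(p(y)-p(y')\big)\big(x_0(y)-x_0(y')\big).$$

Fix a vertex. For each value of $p$, consider the interval spanned by the values of $x_0$ that occur with it on the support. By the last inequality, these intervals have disjoint interiors, so only countably many are nondegenerate. Since $p$ has no atoms, $x_0$ is almost surely a function of the past.

Put $\Xi_n=\lfloor a^nx_0\rfloor$ and $Y_n=(y_0,\dots,y_{n-1})$. Given $Y_n$, the variable $\Xi_n$ takes a bounded number of values. In terms of Shannon entropy and mutual information,

$$H(\Xi_n)\le I(\Xi_n;Y_n)+C\le I(\text{past};Y_n)+C=H(Y_n)-nh(\mu)+C=o(n).$$

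This contradicts the positive dimension of the law of $x_0$. The last assertion of (b) follows from (F2). □

A common invertible affine change of the $\beta_i$ does not affect the positive measure of the attractors or exponential separation. For a binary control, the exceptional sets can therefore be chosen to depend only on the graph.

## 7 Integer control of unstable scalar systems

### 7.1 A test problem with minimum uptime

Bürger et al. (2023) track $x_{\rm ref}=0.7$ for $\dot x=x^3-b$ with $b\in\{0,1\}$. They use Runge-Kutta steps of order four and length $0.05$, and a minimum uptime of three steps. The cubic system does not satisfy Assumption 1, but its Gauss-Newton model at the relaxed steady state does. With $\xi=x-0.7$, this model is

$$\xi^+=a\xi-\frac{a-1}{1.47}\,(b-0.343),\qquad a=\sum_{j=0}^4\frac{0.0735^j}{j!}\approx1.076.$$

The uptime constraint has $e^{h_{\rm top}}=(1+\sqrt5)/2>a$. Consider the rule that applies $b=1$ for three steps when $\xi>0$ and $b=0$ otherwise. It shows that $\mathcal K(f)$ is the open interval between the fixed points of the two modes.

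The number $a$ is rational and not an integer. A nonzero polynomial of degree at most $n$ with coefficients in $\{0,\pm1\}$ therefore has modulus at least $q^{-n}$ at $a$, where $q$ is the denominator of $a$. So $a$ is exponentially separated, and $c^*>c_{\rm per}$ by Theorem 4(b). By Theorem 1, almost every initial state costs strictly more in the long run than the best periodic operation.

Theorem 4(a) identifies the cost as $c^*$ for all nearby step lengths outside a zero-dimensional set. It does not decide whether the step length $0.05$ itself is exceptional.

### 7.2 Size of the effect

Let $x^+=ax-i$ with $i=\pm1$, $\ell=x^2$, $1<a<2$, and no combinatorial constraints. On $\mathcal K(f)$, the relaxed long-run cost is zero.

Every orbit satisfies $1\le a|x_k|+|x_{k+1}|$, and the alternating orbit has $|x_k|=1/(1+a)$. Hence $c_{\rm per}=(1+a)^{-2}$.

As $a\uparrow2$, measures with entropy at least $\log a$ converge to fair coin tossing, whose mean cost tends to $1/3$. Thus $c^*\to1/3$, while $c_{\rm per}\to1/9$. For almost every $a$ close to $2$, the integer gap per step is about three times its periodic prediction.

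### 7.3 An exceptional system

Let $x^+=2x-i$ with $i\in\{-1,0,1\}$ and $\ell=x^2$. This system lies in $\mathcal H$, and $\mathcal K(f)=(-1,1)$.

Every control gives $x_k\equiv2^kx_0\pmod1$. For almost every $x_0$ this sequence is equidistributed, so $\liminf_N V_N(x_0)/N\ge1/12$.

On the other hand, independent inputs with probabilities $(0.12,0.76,0.12)$ have entropy larger than $0.71>\log2$ and mean cost $0.08$. So $c^*\le0.08<1/12$, and (11) fails. The exceptional sets in Theorems 2 and 4(a) cannot be omitted.

## 8 Conclusion and future work

For generic, sufficiently actuated hyperbolic systems with purely integer controls, we determined the optimal long-run cost from almost every state that can be robustly kept bounded. A typical initial state requires switching whose entropy matches the unstable growth, and the optimal cost is that of the cheapest such switching. For scalar linear tracking problems outside a zero-dimensional set of parameters, this cost is strictly above the periodic optimum, and the turnpike is a Gibbs measure.

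The results do not cover continuous controls, hard state constraints, or nonhyperbolic dynamics. For linear models with several unstable directions, we have the lower bound but have not proved attainment. The horizon $T$ in Proposition 1 is far too long for real-time use. It remains open how closely a receding-horizon GN-MIQP with a short horizon approaches $c^*$.
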